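# Prescribed Performance $k$-hop Observers without Dwell Time: Changing Neighborhoods and Loss of Communication Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaccherini, Liu and Dimarogonas showed that agents on a directed switching network can estimate states up to $k$ hops away with prescribed performance, provided that the switching is slow enough and that agents enter a neighborhood with small errors. This paper removes both conditions with a new observer that exchanges two additional scalars per estimate. We assume links without noise or delay, known bounds on the initial errors and on the number $N$ of agents, a drift with affinely bounded increments, and locally bounded unknown inputs. For every measurable switching signal, an agent that has been within $k$ hops of the estimated agent for a freely chosen time $T$ satisfies the prescribed bound. The rest of the network may be disconnected, and no state is reset. For piecewise constant signals, a copying step at entry removes the waiting time. For fixed design parameters and input bounds, the gains are linear in $Nk$ and are bounded independently of the switching. When paths are lost, the error is bounded in terms of temporal cuts of the network. For a scalar linear agent and piecewise constant signals, this bound tends at non-switching times to the minimax error over all distributed observers, as $T$ and the prescribed bound tend to zero.

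**Index Terms:** Multi-agent systems, prescribed performance, directed switching graphs, intermittent communication.

## I. Introduction

A cooperative task may couple agents that have no communication link. Each of them then needs an estimate of a remote state, and safety or temporal logic specifications call for an error bound that holds at every instant. The $k$-hop prescribed performance observers of [2], [3] supply such bounds on fixed undirected graphs. They build on prescribed performance control [4] and are related to funnel control [5]. Their gain grows as a local disagreement approaches a boundary, so no bound on the unknown input is used in the design.

Switching is an obstacle to this mechanism, because a disagreement jumps when the neighbors change. Funnel coupling [6] and the recent designs [7], [8] work with a fixed graph. In [9], the performance functions are reconfigured between switches. Observers for jointly connected networks, such as [10], give exponential convergence for known linear systems, but do not enforce a prescribed bound against an unknown input.

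The closest result is [1, Thm. 2]. It guarantees prescribed estimation errors on directed switching graphs whose $k$-hop neighborhoods change with time. It requires a dwell time, a bound on the errors of entering agents, and a feasibility inequality that ties this bound to the attainable accuracy. Its funnels are restarted at each switch. If the admissible graphs are unknown, the funnels are narrowed by a factor that is superexponential in $N$. Intermittent loss of paths is left open in [1].

The observer proposed here places no barrier on any communication link. Its only funnel is in a filter run by the estimated agent itself, where switching has no effect. This agent also advances a clock, whose rate grows with its own unpredicted motion. Every estimate carries a stamp on that clock, and the lag of the stamp bounds the error. A second scalar spreads a gain that keeps the lag small. The contributions are the following.

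- Theorem 1 solves the estimation problem of [1] with no dwell time, entry error bound or feasibility inequality, if entering agents copy a neighbor's data. Without copying, it applies to all measurable switching signals and to each agent that has been within $k$ hops for time $T$. The relays of that agent may have just reconnected with arbitrarily outdated estimates.
- Theorem 2 bounds the error when paths are lost, including when no end-to-end path ever exists, provided that a temporal cut capacity exceeds a threshold proportional to $T$. Theorem 3 shows that this bound is asymptotically minimax for a scalar linear agent, under piecewise constant switching and at non-switching times.
- For fixed design parameters and input bounds, the gains are $O(Nk)$, with no knowledge of the admissible graphs.

Several ingredients have precedents. Listening only to fresher neighbors, and adopting their data, is the idea of Mitra et al. [11] for discrete-time linear systems. Mixing an estimate together with a scalar weight is reminiscent of push-sum [12]. The gain dynamics are a form of max-consensus [13], and Lemma 4 is a continuous analogue of the counting argument for flooding in dynamic networks [14]. Temporal cuts come from the theory of flows over time [15]. To our knowledge, the new elements are the motion-dependent clock and the proof that a gain spread by a differential equation arrives in time, however large and abrupt the input is.

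Section II states the problem, and Section III introduces the observer. Section IV contains the main theorems. Sections V and VI treat feedback control and two examples, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries and Problem Setting

**Notation:** We write $y_+=\max\{y,0\}$, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. The norm $\|\cdot\|$ on an agent's state space is arbitrary, so componentwise bounds are included. Solutions are understood in the sense of Carathéodory, and differential inequalities hold almost everywhere (a.e.).

### A. Multi-agent systems

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, obey

$$\dot x_i=f_i(x_i)+g_i(u_i)+w_i(\boldsymbol x,t),\tag{1}$$

where $\boldsymbol x$ stacks all states. A separate observer is run for each state to be estimated. We therefore fix one agent $i$, called the *target*, which measures $x_i$. Put $d(t):=g_i(u_i(t))+w_i(\boldsymbol x(t),t)$.

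**Assumption 1.** (i) The map $f_i$ is locally Lipschitz, and $\|f_i(y)-f_i(z)\|\le L\|y-z\|+L_0$ for all $y,z$, with known $L,L_0\ge0$. (ii) The signal $d$ is measurable and essentially bounded on bounded intervals.

**Remark 1.** Assumptions 1 and 2 of [1] imply Assumption 1. There, $d$ is bounded and $\|f_i(y)-f_i(z)\|\le\ell_i(\|y-z\|)$ with $\ell_i$ continuous. Subdividing the segment from $y$ to $z$ gives $L=L_0=\max_{[0,1]}\ell_i$. No bound on $d$ is known to any agent.

### B. Communication graph

The graph at time $t$ is $(\mathcal V,\mathcal E(t))$, where $(l,j)\in\mathcal E(t)$ means that $j$ hears $l$. In that case $A_{jl}(t)=1$, and otherwise $A_{jl}(t)=0$.

**Assumption 2.** The functions $A_{jl}$ are measurable. Active links transmit without noise or delay.

The signal is called *piecewise constant* if it is right-continuous and switches finitely often on bounded intervals. Fix $k\ge1$. Let $\mathcal R(t)$ consist of $i$ and all agents reachable from $i$ at time $t$ along at most $k$ edges. This set contains the $k$-hop out-neighborhood of [1].

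Connectivity over time is measured as follows. For $j\ne i$, a *temporal cut* on $[a,b]$ is a vector $\tau\in[a,b]^N$ with $\tau_i=a$ and $\tau_j=b$. It defines the growing set $S_\tau(r)=\{l:\tau_l\le r\}$. The *capacity* from $i$ to $j$ is

$$C_j(a,b):=\min_\tau\int_a^b\sum_{l\in S_\tau(r)}\ \sum_{m\notin S_\tau(r)}A_{ml}(r)\,dr.\tag{2}$$

The minimum exists because the integral is continuous in $\tau$. The next lemma relates (2) to time-respecting paths and to joint connectivity.

**Lemma 1.** Each of the following conditions implies $C_j(a,b)\ge c$.

(i) There are a path $i=l_0,\dots,l_n=j$ and times $a=r_0\le\dots\le r_n=b$ such that each edge $(l_{m-1},l_m)$ is active for total time at least $c$ in $[r_{m-1},r_m]$.

(ii) The interval $[a,b]$ splits into $N-1$ consecutive windows, and in each window the edges active for total time at least $c$ contain a path from $i$ to $j$.

*Proof:* See Appendix A. ∎

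### C. Problem formulation

Let $\hat x^j$ be the estimate of $x_i$ held by agent $j$, and let $\tilde x^j:=\hat x^j-x_i$. The performance function is any $\mathcal C^1$ function $\delta:[0,\infty)\to(0,\infty)$. It may tend to zero. If the agents have different specifications, $\delta$ is a common lower envelope, as in [1].

**Problem 1.** Design an observer that uses one-hop communication and ensures $\|\tilde x^j(t)\|<\delta(t)$ for $j\in\mathcal R(t)$, with no restriction on the switching rate. Bound the error of agents whose paths from the target are interrupted.

## III. Observer Dynamics and Error Bounds

### A. Observer design

Choose a recovery time $T>0$ and a margin $\varepsilon\in(0,1/4]$, and set

$$\mu:=1-3\varepsilon,\qquad K:=4NkT/\varepsilon^4.$$

An upper bound may be used for $N$, since isolated agents can be added to the graph. Every agent $l$ transmits an estimate $\hat x^l$, a *stamp* $s_l$ and a *gain* $\kappa_l$.

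The target starts from $\hat x^i(0)=x_i(0)$ and $s_i(0)=0$, and runs

$$\dot{\hat x}^i=f_i(\hat x^i)+v,\qquad v:=-\frac{\tilde x^i}{T(1-\rho)},\qquad\rho:=\frac{\|\tilde x^i\|}{\varepsilon\delta},\tag{3}$$

$$\dot s_i=h:=\frac\varepsilon T+L+\frac{|\dot\delta|}{\delta}+\frac{L_0+\|v\|}{\mu\delta},\qquad\kappa_i:=Kh^2.\tag{4}$$

Every agent $j\ne i$ runs

$$\begin{aligned}\dot{\hat x}^j&=f_i(\hat x^j)+\sum_lc_{jl}(\hat x^l-\hat x^j),\\ \dot s_j&=\sum_lc_{jl}\,(1-e^{s_j-s_l}),\\ \dot\kappa_j&=\sum_lA_{jl}(\kappa_l-\kappa_j)_+^2,\end{aligned}\qquad c_{jl}:=A_{jl}\,\kappa_l\,(e^{s_l-s_j}-1)_+,\tag{5}$$

from initial values satisfying

$$\kappa_j(0)=0,\qquad s_j(0)\le0,\qquad\|\tilde x^j(0)\|\le\mu\,\delta(0)\,e^{-s_j(0)}.\tag{6}$$

Any known bound on the initial error is accommodated by a sufficiently negative stamp. Equations (5) involve neither $\delta,N,k,T,\varepsilon$ nor the switching instants.

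One optional discrete operation is allowed. In an *adoption*, an agent $j\neq i$ overwrites $(\hat x^j,s_j)$ with the pair $(\hat x^l,s_l)$ of an in-neighbor satisfying $s_l>s_j$. The lemmas below hold with no adoptions, or with any adoptions at positive times that are finite in number on bounded intervals. Solutions are taken right-continuous.

For $b>0$, define

$$\Lambda_b:=\operatorname*{ess\,sup}_{[0,b]}\Big(L+\frac{|\dot\delta|}\delta+\frac{L_0+\|d\|}{\varepsilon\delta}\Big),\qquad\kappa_b^{\max}:=K\Big(\frac\varepsilon T+2\Lambda_b\Big)^2.\tag{7}$$

Assumptions 1–2 and the initialization (6) are in force for the rest of this section.

**Lemma 2.** The observer has a unique solution on $[0,\infty)$, and $\|\tilde x^i\|<\varepsilon\delta$. For $j\ne i$, the functions $s_j$ and $\kappa_j$ are nondecreasing, and $s_j\le s_i$. On $[0,b]$, all gains lie in $[0,\kappa_b^{\max}]$.

*Proof:* See Appendix C. ∎

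### B. Stamp-to-error bounds

The stamp dynamics are chosen so that $q_l:=e^{-s_l}$ is mixed with the same coefficients as the estimates:

$$\dot q_j=\sum_lc_{jl}(q_l-q_j),\qquad j\ne i.\tag{8}$$

This yields error bounds that need no connectivity. Write

$$\bar\delta(a,t):=\max_{[a,t]}\delta,\qquad B(a,t):=\int_a^te^{L(t-r)}\big(L_0+\|d(r)\|\big)\,dr.$$

**Lemma 3.** For all $j\in\mathcal V$ and $0\le a\le t$,

$$\|\tilde x^j(t)\|<\delta(t)\big(\varepsilon+\mu e^{s_i(t)-s_j(t)}\big),\tag{9}$$

$$\|\tilde x^j(t)\|\le e^{L(t-a)}\bar\delta(a,t)\big(\varepsilon+\mu e^{s_i(a)-s_j(t)}\big)+B(a,t).\tag{10}$$

*Proof:* See Appendix D. ∎

### C. Propagation of the stamps

By Lemma 3, it remains to control a scalar lag. Given a reference time $a$, call agent $l$ *late at time $r\ge a$* if

$$e^{s_l(r)-s_i(a)}<1-\varepsilon.$$

The target is never late. Since stamps do not decrease, an agent that is late at time $t$ is late throughout $[a,t]$.

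**Lemma 4.** Let $0\le a<t$ and $\bar\kappa>0$.

(i) Let $E\subset[a,t]$ be measurable. Suppose that, for a.e. $r\in E$, we have $\kappa_i(r)\ge\bar\kappa$ and $\mathcal R(r)$ contains an agent that is late at time $r$. Then

$$|E|\le\frac{2(N-1)k}{\varepsilon^2\bar\kappa}.$$

(ii) If $\kappa_i\ge\bar\kappa$ on $[a,t]$ and $j$ is late at time $t$, then

$$C_j(a,t)\le\frac{2(N-1)^3}{\varepsilon^2\bar\kappa}.$$

*Proof:* See Appendix E. ∎

Only the gain of the target appears in these hypotheses. The bounds already include the time that the relays need to raise their own gains and to refresh their estimates.

## IV. Prescribed Performance under Switching Topologies

### A. Preservation of the prescribed bounds

An agent that enters $\mathcal R$ with a large error cannot meet the bound immediately unless its estimate jumps. For piecewise constant signals, such a jump can be made as follows.

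**Entry rule.** At a switching instant $t$, the agents in $\mathcal R(t)\setminus\mathcal R(t^-)$ perform $k$ instantaneous rounds. In each round, each of them adopts from an in-neighbor with the largest stamp, if that stamp exceeds its own.

The rule extends the initialization by copying suggested in [1, Rem. 7]. It requires agents to detect their entry, as in [1]. Agents that remain in $\mathcal R$ are not reset.

**Theorem 1.** Consider the observer (3)–(6) under Assumptions 1–2, and let $j\ne i$ and $t\ge0$. Then

$$\|\tilde x^j(t)\|<\delta(t)\tag{11}$$

holds in each of the following cases.

(i) $j\in\mathcal R(r)$ for a.e. $r\in[(t-T)_+,t]$, and either $t\ge T$ or $s_j(0)=0$. No adoptions are needed.

(ii) $j\in\mathcal R(t)$, the signal is piecewise constant, the entry rule is used, and $s_l(0)=0$ for all $l\in\mathcal R(0)$.

In both cases, for every $b>0$ with $b\ge t$,

$$\Big\|\sum_lc_{jl}(t)\big(\hat x^l(t)-\hat x^j(t)\big)\Big\|\le8\varepsilon\,\kappa_b^{\max}\,\delta(t)\sum_lA_{jl}(t).\tag{12}$$

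*Proof:* We first show that both cases have the following two properties.

- (P1) For a.e. $r\in[(t-T)_+,t]$, some $l\in\mathcal R(r)$ satisfies $s_l(r)\le s_j(t)$.
- (P2) Either $t\ge T$ or $s_j(t)\ge0$.

In case (i), take $l=j$ and use the monotonicity of $s_j$.

In case (ii), let $\underline s(r):=\min_{l\in\mathcal R(r)}s_l(r)$. This function starts at zero and is nondecreasing between switches. At a switching instant $r$, we claim that after round $m\le k$, every agent within distance $m$ of $i$ in the new graph has stamp at least $\underline s(r^-)$. This is clear for $m=0$. An agent at distance $m\ge1$ either belongs to $\mathcal R(r^-)$, or takes part in round $m$ and has an in-neighbor at distance $m-1$. The claim follows by induction. Hence $\underline s$ is nondecreasing, and $0\le\underline s(r)\le\underline s(t)\le s_j(t)$ for $r\le t$. This gives (P1) and (P2).

Next we prove that

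$$e^{s_j(t)-s_i(t)}\ge1-2\varepsilon.\tag{13}$$

Recall that $\dot s_i=h\ge h_0:=\varepsilon/T$. If $s_i(t)<\varepsilon$, then $t<T$. By (P2), $s_j(t)\ge0$, and (13) follows from $e^{-\varepsilon}\ge1-\varepsilon$.

Otherwise, there is $a\in[(t-T)_+,t)$ with $\int_a^th\,dr=\varepsilon$. Use $a$ as the reference time, and suppose that $j$ is late at time $t$. By (P1), $\mathcal R(r)$ then contains a late agent for a.e. $r\in[a,t]$. For each $\lambda>0$, apply Lemma 4(i) to

$$E_\lambda:=\{r\in[a,t]:h(r)\ge\lambda\},\qquad\bar\kappa=K\lambda^2.$$

This gives

$$|E_\lambda|\le\frac\Gamma{\lambda^2},\qquad\Gamma:=\frac{2(N-1)k}{\varepsilon^2K}=\frac{(N-1)\varepsilon^2}{2NT}.$$

Since $E_\lambda=[a,t]$ for $\lambda\le h_0$, integration over the levels of $h$ yields

$$\varepsilon=\int_a^th\,dr=h_0|E_{h_0}|+\int_{h_0}^\infty|E_\lambda|\,d\lambda\le\frac{2\Gamma}{h_0}=\frac{N-1}N\,\varepsilon,$$

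a contradiction. Thus $j$ is not late, and $e^{s_j(t)-s_i(t)}\ge(1-\varepsilon)e^{-\varepsilon}\ge1-2\varepsilon$. This proves (13).

Since $\mu\le(1-\varepsilon)(1-2\varepsilon)$, inequalities (9) and (13) give (11).

Finally, $c_{jl}(t)>0$ implies $s_j(t)<s_l(t)\le s_i(t)$. Then (13), and hence (11), also holds for $l$, so $\|\hat x^l(t)-\hat x^j(t)\|<2\delta(t)$. Moreover, by (13),

$$c_{jl}(t)\le\kappa_b^{\max}\frac{2\varepsilon}{1-2\varepsilon}\le4\varepsilon\kappa_b^{\max}.$$

Summing over the in-neighbors gives (12). ∎

**Remark 2 (initial conditions).** Case (ii) covers the initial conditions of [1, Thm. 2] for $N\ge4$. In the notation of [1], those conditions bound the initial errors entrywise by $\rho_i(0)M_i^{-1}1_{\eta_i}$. This vector has $\eta_i\le N-2$ positive entries and Euclidean norm at most $\sqrt{\eta_i/(N-2)}\,\bar\delta_i(0)$. Each entry is therefore strictly below $\bar\delta_i(0)$. There are finitely many graphs, so (6) holds with zero stamps, $\delta=\bar\delta_i$, and one sufficiently small $\varepsilon$. Out-neighbors of the target start from $x_i(0)$.

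Agents outside $\mathcal R(0)$ need no prior information in case (ii). They may keep their links off until their first entry, which does not change $\mathcal R$. For the analysis, assign them arbitrary estimates and negative stamps satisfying (6). Since $\underline s\ge0$, the entry rule overwrites these values.

**Remark 3 (gains).** Suppose, as in [1], that $d$, $\delta$, $1/\delta$ and $\dot\delta$ are bounded. Then $\Lambda:=\sup_b\Lambda_b$ is finite, and all gains are at most

$$4NkT\varepsilon^{-4}(\varepsilon/T+2\Lambda)^2$$

for all times and all switching signals. For fixed $\varepsilon,T,\Lambda$, this is linear in $Nk$. In [1], the slope of the injection at zero disagreement is four times the inverse square of the funnel width. For unknown graphs and $N\ge4$, formulas (13)–(14) of [1] make this slope at least $4(N-2)\,(N(N-2))^{N-3}/\bar\delta_i^{\,2}$.

### B. Loss of communication paths

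An agent that receives no information can only predict. The next result says that the observer meets the error bound of an open-loop predictor started, with the prescribed accuracy, at any earlier time since which there has been enough communication.

**Theorem 2.** Consider the observer (3)–(6) under Assumptions 1–2. Let $j\ne i$ and $0\le a<t$. Suppose that

$$\big|\{r\in[a,t]:j\in\mathcal R(r)\}\big|\ge\frac T2\qquad\text{or}\qquad C_j(a,t)\ge T_c:=\frac{N^2T}{2k}.$$

Then

$$\|\tilde x^j(t)\|\le e^{L(t-a)}\max_{[a,t]}\delta+\int_a^te^{L(t-r)}\big(L_0+\|d(r)\|\big)\,dr.\tag{14}$$

*Proof:* By (4), $\kappa_i\ge\bar\kappa:=4Nk/(\varepsilon^2T)$ at all times. Suppose that $j$ is late at time $t$, with reference time $a$. The two parts of Lemma 4 give

$$\big|\{r\in[a,t]:j\in\mathcal R(r)\}\big|\le\frac{(N-1)T}{2N}<\frac T2,\qquad C_j(a,t)\le\frac{(N-1)^3T}{2Nk}<T_c.$$

This contradicts the hypothesis. Hence $e^{s_i(a)-s_j(t)}\le1/(1-\varepsilon)$. Since $\varepsilon+\mu/(1-\varepsilon)\le1$, inequality (10) gives (14). ∎

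### C. Optimality of the error bound

Consider the scalar target

$$\dot x_i=Lx_i+d,\qquad x_i(0)=0,\qquad|d|\le D,\qquad L\ge0,\tag{15}$$

and fix a piecewise constant switching signal. An *observer* is any deterministic rule that assigns to each measurable input $d$ the data held by each agent at each time, including its estimate. We call it *distributed* if the following hold for any two inputs.

- (D1) If the inputs agree on $[0,a)$, then the data of all agents agree on $[0,a)$.
- (D2) Let $\mathcal W\subset\mathcal V\setminus\{i\}$, and let $I$ be an interval with least element $r$. If the data of $\mathcal W$ agree on $[0,r)$ and no edge enters $\mathcal W$ from outside during $I$, then these data also agree on $I$.

These conditions say that information about $d$ travels causally and only along links. They permit resets, unlimited messages, instantaneous multi-hop relaying, and knowledge of $D$ and of the whole switching signal. By uniqueness of solutions, the observer (3)–(5) with fixed initial values and no adoptions is distributed.

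**Theorem 3.** For the target (15) and a piecewise constant signal, let $j\ne i$, and let $t$ be a non-switching time with $C_j(0,t)>0$. Put $a^*:=\sup\{a\in[0,t]:C_j(a,t)>0\}$. Then

$$\inf_{\text{distributed observers}}\ \sup_{|d|\le D}|\tilde x^j(t)|=D\int_{a^*}^te^{L(t-r)}\,dr.\tag{16}$$

With constant $\delta$, $L_0=0$, and zero initial values, the worst-case error of (3)–(5) at time $t$ tends to (16) as $T,\delta\to0$.

*Proof:* If $C_j(a,t)>0$, then Theorem 2 applies for all sufficiently small $T$. The upper limit of the worst-case error of (3)–(5) is therefore at most $D\int_a^te^{L(t-r)}dr$. Letting $a$ tend to $a^*$ through such values gives the upper bound.

The lower bound is trivial if $a^*=t$. Otherwise, take $a\in(a^*,t)$ and a temporal cut $\tau$ on $[a,t]$ for which the integral in (2) vanishes. Let $a=r_0<\dots<r_n=t$ be the distinct entries of $\tau$. The sets $\mathcal W_m:=\{l:\tau_l>r_m\}$, $0\le m<n$, decrease with $m$, contain $j$, and exclude $i$.

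The signal is piecewise constant and the integral is zero, so no edge enters $\mathcal W_m$ during $[r_m,r_{m+1})$. Since $t$ is not a switching instant, no edge enters $\mathcal W_{n-1}$ at time $t$ either.

Compare the two inputs that vanish before $a$ and equal $\pm D$ afterwards. By (D1), (D2) and induction, the data of $\mathcal W_m$ agree on $[0,r_{m+1})$, and those of $\mathcal W_{n-1}$ agree on $[0,t]$. Thus $\hat x^j(t)$ is the same for both inputs, while the two values of $x_i(t)$ differ by $2D\int_a^te^{L(t-r)}dr$. One of the two errors is at least half of this difference. Let $a\downarrow a^*$. ∎

## V. Observer-Based Controller

The set-ISS argument of [1, Thm. 3] now extends to fast switching and to lost paths. Let $(i,j)\in\mathcal E_{\mathcal T}$ mean that the feedback of agent $j$ depends on $x_i$, with $i\ne j$. Agent $j$ replaces $x_i$ by its estimate. The closed loop then has the form $\dot{\boldsymbol x}=\Phi(\boldsymbol x,\boldsymbol e,t)$, where $\boldsymbol e$ stacks the errors along the task edges. Let $\|\boldsymbol e\|$ be the Euclidean norm of the vector of their norms.

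**Assumption 3.** The map $\Phi$ is continuous and uniformly set-ISS with respect to a nonempty closed set $\mathcal A$. That is, for bounded measurable $\boldsymbol e$, all maximal solutions are global and satisfy

$$\|\boldsymbol x(t)\|_{\mathcal A}\le\beta(\|\boldsymbol x(t_0)\|_{\mathcal A},t-t_0)+\gamma\Big(\operatorname*{ess\,sup}_{[t_0,t]}\|\boldsymbol e\|\Big),\qquad t\ge t_0\ge0,$$

where $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$, and $\|\cdot\|_{\mathcal A}$ is the distance to $\mathcal A$.

**Corollary 1.** Let Assumption 1(i) hold for each target, let Assumptions 2–3 hold, and run (3)–(6) without adoptions and with bounded performance functions. Suppose that each task edge $(i,j)$ satisfies one of the following conditions, in which all quantities refer to target $i$.

(a) $j\in\mathcal R(t)$ for a.e. $t$, and $s_j(0)=0$. In this case put $\theta_{ij}:=\limsup_{t\to\infty}\delta(t)$.

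(b) $\|d\|\le D$ along the closed-loop solutions, and there is $H>0$ with $C_j(a,a+H)\ge T_c$ for all $a\ge0$. In this case put

$$\theta_{ij}:=e^{LH}\limsup_{t\to\infty}\delta(t)+(L_0+D)\int_0^He^{Lr}dr.$$

Then every maximal closed-loop solution is global, and

$$\limsup_{t\to\infty}\|\boldsymbol x(t)\|_{\mathcal A}\le\gamma\Big(\Big(\sum_{(i,j)\in\mathcal E_{\mathcal T}}\theta_{ij}^2\Big)^{1/2}\Big).$$

*Proof:* Local solutions exist by Carathéodory's theorem. On a maximal interval $[0,t^*)$, each input $d=\Phi_i(\boldsymbol x,\boldsymbol e,t)-f_i(x_i)$ is continuous. The preceding results therefore apply on every compact subinterval.

Suppose $t^*<\infty$. Then $\boldsymbol e$ is bounded on $[0,t^*)$, by Theorem 1(i) in case (a), and by (10) with $a=0$ and $s_j(t)\ge s_j(0)$ in case (b). Extend $\boldsymbol e$ by zero. Assumption 3 shows that $\boldsymbol x$, and hence each $d$, is bounded on $[0,t^*)$. Lemma 2 then keeps the observer states in a compact subset of their domain, which contradicts maximality.

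By Theorem 1(i), or by Theorem 2 with $a=t-H$, the error on edge $(i,j)$ has upper limit at most $\theta_{ij}$. In the set-ISS estimate, let $t\to\infty$ and then $t_0\to\infty$. ∎

By Lemma 1(ii), the capacity condition in (b) holds for all sufficiently small $T$ if there is $c>0$ such that, in every window of some fixed length, the edges active for time at least $c$ connect $i$ to $j$.

## VI. Examples

**Changing relays.** Let $k\ge3$ and $N>k+1$. At each time, the graph is a single path of $k$ edges from $i$ to $j$. Its intermediate agents vary measurably with time, and all other agents are isolated. The graph never has a spanning tree, and a relay may be called upon after an arbitrarily long absence. There is no dwell time, so [1, Thm. 2] does not apply. If (6) holds with $s_j(0)=0$, Theorem 1(i) gives $\|\tilde x^j(t)\|<\delta(t)$ for all $t\ge0$, and all observer states are continuous.

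**A relay that carries data.** Let $N=3$ and $k=2$, with agents $i,l,j$ and the target (15) with $L=0$. For each integer $m\ge0$, only $(i,l)$ is active on $[2m,2m+1)$, and only $(l,j)$ is active on $[2m+1,2m+2)$. There is never a path from $i$ to $j$.

Take $\delta$ constant, $L_0=0$, and $T_c=9T/4\le1$. For $t\in[2m+1+T_c,\,2m+3+T_c]$, Lemma 1(i) gives $C_j(2m+1-T_c,t)\ge T_c$. By Theorem 2,

$$|\tilde x^j(t)|\le\delta+2D(1+T_c)\qquad\text{for all }t\ge1+T_c.$$

For $t\in(2m+2,2m+3)$ and $a\in[2m+1,t)$, the cut with $\tau_l=\max\{a,2m+2\}$ has zero integral, so $a^*=2m+1$. By Theorem 3, no distributed observer can guarantee a uniform bound below $2D$.

## VII. Conclusions

On ideal links, prescribed performance $k$-hop estimation does not require a dwell time. An agent needs only to have been within $k$ hops of the target for a chosen time $T$. Under piecewise constant switching, copying at entry removes this wait. The same observer gives an error bound under loss of paths, which is asymptotically minimax in the scalar setting of Theorem 3.

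These results concern a new observer and make no claim about the observer of [1] under fast switching. The new design has costs. Two extra scalars are transmitted per estimate, and agents keep their observer state after leaving a neighborhood. The target's stamp grows like a clock, and the relay gains never decrease. The injection bound (12) does not cover the recovery of an outdated agent, which can be very fast. Noise, delays and decreasing gains remain to be studied.

## Appendix

### A. Proof of Lemma 1

Fix a temporal cut $\tau$.

(i) Let $m\ge1$ be the first index with $\tau_{l_m}\ge r_m$. It exists because $\tau_j=b$. Then $\tau_{l_{m-1}}\le r_{m-1}$, so the edge $(l_{m-1},l_m)$ leaves $S_\tau(r)$ for all $r\in[r_{m-1},r_m)$. It contributes at least $c$ to (2).

(ii) At most $N-2$ entries of $\tau$ lie in $(a,b)$. Hence $S_\tau$ is constant on the interior of some window. There it contains $i$ and excludes $j$, so an edge of that window's path leaves it and contributes at least $c$. ∎

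### B. A comparison principle

If $\dot y=-cy+g$ with a scalar $c\ge0$, then for any norm

$$\tfrac d{dt}\|y\|\le-c\|y\|+\|g\|.\tag{17}$$

Indeed, $\|y+\eta\dot y\|\le(1-\eta c)\|y\|+\eta\|g\|$ for small $\eta>0$. We also use the following standard maximum principle.

**Lemma 5.** Let $z_l$, $l\in\mathcal V$, be right-continuous, piecewise absolutely continuous real functions on $[a,b]$, with $z_i\le0$. Suppose that, for each $j\ne i$, we have $z_j(a)\le0$ and

$$\dot z_j\le\lambda z_j+\sum_lb_{jl}(t)(z_l-z_j),$$

where $\lambda\ge0$ is constant and $b_{jl}\ge0$. Suppose also that at any jump the new value of $z_j$ is the left limit of some $z_l$. Then all $z_j\le0$ on $[a,b]$.

*Proof:* The function $Z:=\max\{0,\max_{j\ne i}z_j\}$ does not increase at jumps and is absolutely continuous between them. At a.e. time, $\dot Z$ equals the derivative of any function attaining the maximum. If $Z=0$, this derivative is zero. If $Z=z_j>0$, all differences $z_l-z_j$ are nonpositive. Hence $\dot Z\le\lambda Z$ in both cases. Since $Z(a)=0$, Grönwall's inequality gives $Z=0$. ∎

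In each application below, either $z_l$ has no jumps, or it is one and the same continuous function of $(t,\hat x^l,s_l)$ for all $l$. Adoptions therefore satisfy the jump condition.

### C. Proof of Lemma 2

Fix $b>0$. On the set $\rho<1$, the right-hand side of (3) is continuous in time and locally Lipschitz in $\hat x^i$. By (17), as long as the solution exists in $[0,b]$,

$$\dot\rho\le\Big(L+\frac{|\dot\delta|}\delta\Big)\rho+\frac{L_0+\|d\|}{\varepsilon\delta}-\frac\rho{T(1-\rho)}\le\Lambda_b-\frac\rho{T(1-\rho)}.$$

Since $\rho(0)=0$, it follows that $\rho/(T(1-\rho))\le\Lambda_b$. Thus $\rho$ stays away from $1$, the solution exists on $[0,b]$, and $\|v\|\le\varepsilon\delta\Lambda_b$. Since $\mu\ge\varepsilon$, we obtain $h\le\varepsilon/T+2\Lambda_b$, and so $\kappa_i\le\kappa_b^{\max}$.

The right-hand side of (5) is measurable in time, and is locally bounded and locally Lipschitz in the state, uniformly on $[0,b]$. It therefore has a unique local solution. For $j\ne i$, the gain $\kappa_j$ is nondecreasing, so all $c_{jl}\ge0$. Since $c_{jl}>0$ requires $s_l>s_j$, the stamp $s_j$ is nondecreasing as well.

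Apply Lemma 5 with $\lambda=0$ twice. The choice $z_l=\kappa_l-\kappa_b^{\max}$ and $b_{jl}=A_{jl}(\kappa_l-\kappa_j)_+$ gives $\kappa_j\le\kappa_b^{\max}$. The choice $z_l=q_i-q_l$ and $b_{jl}=c_{jl}$ is admissible by (6), (8) and $\dot q_i\le0$, and gives $s_j\le s_i$.

Consequently, the stamps, the gains and the coefficients $c_{jl}$ are bounded on $[0,b]$. The equations for the estimates then have linear growth, which excludes finite escape. ∎

### D. Proof of Lemma 3

Put $y_l:=\|\hat x^l-\hat x^i\|$ and $R_l:=\mu\delta e^{s_i}q_l$. By Lemma 2, $R_l\ge\mu\delta$. For $j\ne i$, inequality (17) gives

$$\dot y_j\le Ly_j+L_0+\|v\|+\sum_lc_{jl}(y_l-y_j).$$

By (4) and (8),

$$\dot R_j=\Big(h+\frac{\dot\delta}\delta\Big)R_j+\sum_lc_{jl}(R_l-R_j)\ge LR_j+L_0+\|v\|+\sum_lc_{jl}(R_l-R_j).$$

Moreover, $y_i=0$, and $y_j(0)\le R_j(0)$ by (6). Lemma 5 with $z_l=y_l-R_l$ yields $y_j\le R_j$. Adding $\|\tilde x^i\|<\varepsilon\delta$ proves (9).

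For (10), fix $a$ and $t$, and define on $[a,t]$

$$Q_l(r):=e^{L(r-a)}\bar\delta(a,t)\big(\varepsilon+\mu e^{s_i(a)}q_l(r)\big)+B(a,r).$$

For $j\ne i$, relations (8) and (17) give

$$\dot Q_j=LQ_j+L_0+\|d\|+\sum_lc_{jl}(Q_l-Q_j),$$

$$\tfrac d{dr}\|\tilde x^j\|\le L\|\tilde x^j\|+L_0+\|d\|+\sum_lc_{jl}\big(\|\tilde x^l\|-\|\tilde x^j\|\big).$$

We have $\|\tilde x^j(a)\|\le Q_j(a)$ by (9), and $\|\tilde x^i\|<\varepsilon\delta\le Q_i$ on $[a,t]$. Lemma 5 with $z_l=\|\tilde x^l\|-Q_l$ gives $\|\tilde x^j(t)\|\le Q_j(t)$, which is (10). ∎

### E. Proof of Lemma 4

On $[a,t]$, define

$$\alpha_l:=e^{s_l-s_i(a)},\qquad\beta_l:=\kappa_l/\bar\kappa,\qquad p_l:=\min\{1,\alpha_l,\beta_l\}.$$

Both parts follow from the inequality

$$\bar\kappa\int_a^t\sum_{m\ne i}\sum_lA_{ml}\,(p_l-p_m)_+^2\,dr\le2(N-1).\tag{18}$$

To prove it, fix $m\ne i$. By (5),

$$\dot\alpha_m=\bar\kappa\sum_lA_{ml}\,\alpha_l\beta_l\Big(1-\frac{\alpha_m}{\alpha_l}\Big)_+^2,\qquad\dot\beta_m=\bar\kappa\sum_lA_{ml}(\beta_l-\beta_m)_+^2.$$

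The function $U_m:=\min\{1,\alpha_m\}+\min\{1,\beta_m\}$ is nondecreasing, also at adoptions, and takes values in $[0,2]$. We claim that

$$\dot U_m\ge\bar\kappa\sum_lA_{ml}(p_l-p_m)_+^2.\tag{19}$$

There are three cases.

- If $p_m=1$, the right-hand side vanishes.
- If $p_m=\beta_m<1$, then $\dot U_m\ge\dot\beta_m$, and (19) follows from $\beta_l\ge p_l$.
- If $p_m=\alpha_m<1$, then $\dot U_m\ge\dot\alpha_m$. For each $l$ with $p_l>p_m$, we have $\alpha_l\beta_l\ge p_l^2$ and $1-\alpha_m/\alpha_l\ge1-p_m/p_l>0$. Hence $\alpha_l\beta_l(1-\alpha_m/\alpha_l)_+^2\ge(p_l-p_m)^2$.

Since $\int_a^t\dot U_m\,dr\le2$, summing (19) over $m\ne i$ proves (18).

**Part (i).** For a.e. $r\in E$, we have $p_i(r)=1$, and a shortest path of at most $k$ edges leads from $i$ to an agent $l$ with $p_l(r)<1-\varepsilon$. No edge of this path enters $i$. The positive parts of the drops of $p$ along the path sum to at least $\varepsilon$. By the Cauchy–Schwarz inequality, their squares sum to at least $\varepsilon^2/k$. Thus (18) gives $\bar\kappa|E|\varepsilon^2/k\le2(N-1)$.

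**Part (ii).** On $[a,t]$, we have $p_i=1$ and $p_j<1-\varepsilon$. All $p_l$ are nondecreasing and right-continuous there. Put $\Delta:=\varepsilon/(N-1)$. We construct a temporal cut across which $p$ always drops by at least $\Delta$.

Start with $S_1=\{i\}$ and $r_1=\tau_i=a$. Suppose that $S_n$ has $n$ elements, excludes $j$, and satisfies $p_l\ge1-(n-1)\Delta$ on $[r_n,t]$ for all $l\in S_n$.

If some agent outside $S_n$ satisfies $p_l\ge1-n\Delta$ at some time in $[r_n,t]$, let $r_{n+1}$ be the first such time. It exists by right-continuity. Add one such agent $l$ to form $S_{n+1}$, and put $\tau_l=r_{n+1}$. This agent is not $j$, because $n\Delta\le\varepsilon$. The induction hypothesis then holds for $n+1$.

If there is no such time, put $r_{n+1}=t$, assign $\tau_l=t$ to all remaining agents, and stop. This happens at the latest when $n=N-1$, and it gives $\tau_j=t$.

For $r\in[r_n,r_{n+1})$, we have $S_\tau(r)=S_n$. Agents in this set satisfy $p_l(r)\ge1-(n-1)\Delta$, and all others satisfy $p_l(r)<1-n\Delta$. Each edge counted in (2) therefore contributes at least $\Delta^2$ to the integrand of (18). Hence $\bar\kappa\Delta^2C_j(a,t)\le2(N-1)$, which is the claim. ∎
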